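\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwInput{KwData}{Input}
\SetKwInput{KwResult}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\SIGMA}{\boldsymbol{\sigma}}
\newcommand{\Erw}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ms}{m_{\star}}
\newcommand{\err}{O(k^{-c})}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Efficient Parallel Reconstruction from Pooled Data within $k^{1-\delta}$ Queries of the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
The pooled data problem asks for a signal $\SIGMA\in\{0,1\}^n$ with $k=n^\theta$ ones, given the number of ones in each of $m$ pools that are queried in parallel. Gebhard, Hahn-Klimroth, Kaaser and Loick showed that exhaustive search succeeds with $(2+o(1))\frac{1-\theta}{\theta}k$ queries, and gave an efficient algorithm with $O(k\ln n)$ queries. Later work reduced the gap between the two to a constant factor. We determine the optimal number of queries up to a polynomially small relative error, and we attain it efficiently. Let $\ms=2\ln\binom nk/\ln(\pi ek/2)$. Our main result is a design with $\ms+k^{1-\delta}$ pools, where $\delta=\delta(\theta)>0$, that can be sampled and decoded in polynomial time. Conversely, every design with $\ms-Ck^{2/3}$ pools fails with high probability. Hence the algorithmic and the information-theoretic threshold agree in the leading constant and in every term of their expansion in $1/\ln k$. We also show that if a query is a multiset of $n/2$ entries, as Gebhard et al.\ allow, then the optimal leading constant is half of theirs, again with efficient decoding.
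\end{abstract}

\section{Introduction}
An instance of the \emph{binary pooled data problem}, also known as quantitative group testing, is a hidden vector $\SIGMA\in\{0,1\}^n$ of Hamming weight $k$. A query names a \emph{pool} $S\subseteq[n]$ and is answered with its \emph{weight} $\SIGMA(S)=\sum_{x\in S}\SIGMA_x$. All pools have to be chosen before any answer is seen, so that the queries can run in parallel. We work in the sublinear regime $k=\lfloor n^\theta\rfloor$ with a fixed $\theta\in(0,1)$.

Following Gebhard, Hahn-Klimroth, Kaaser and Loick \cite{GHKL}, we distinguish two quantities:
\begin{enumerate}
\item the \emph{information-theoretic threshold}, the number of queries that a decoder with unlimited time needs;
\item the \emph{algorithmic threshold}, the number needed when design and decoder must run in polynomial time.
\end{enumerate}
The first was known up to a factor $1+o(1)$ and the second up to a constant factor. We determine both up to a factor $1+O(k^{-\delta})$, and at this precision they coincide.

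\subsection{The Teacher-Student Model}
As in \cite{GHKL}, a teacher draws $\SIGMA$ uniformly among the vectors of weight $k$. A student who knows $n$, $k$, the pools and the answers has to name $\SIGMA$ exactly. We ask for success with high probability (w.h.p.), that is, with probability tending to $1$ as $n\to\infty$. Our lower bounds hold in this model. Our main design begins with a random permutation of the entries, so its guarantee holds for each fixed signal as well.

\subsection{Related Work}
Throughout we write $\kappa=(1-\theta)/\theta$.

\paragraph*{Information-Theoretic Aspects}
The problem descends from coin weighing \cite{ER,Lin,CM}. Djackov \cite{Dja} proved the lower bound $(2-o(1))\kappa k$ for parallel designs, and Grebinski and Kucherov \cite{GK} showed that $(4+o(1))\kappa k$ pools can separate all signals. Gebhard et al.\ \cite[Theorem~2]{GHKL} and, independently, Feige and Lellouche \cite{FL} proved that $(2+\eps)\kappa k$ random queries determine $\SIGMA$ w.h.p. Both proofs count alternative solutions and yield no efficient decoder. The leading term for $k=\Theta(n)$ was found in \cite{ARKZJ,SC}. The expression $\frac12\ln(\pi ek/2)$ that appears in our results is familiar from the $k$-user binary adder channel \cite{CW}. In that setting each user sends an arbitrarily long message, whereas a one-entry of $\SIGMA$ carries only $O(\ln n)$ bits.

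\paragraph*{Algorithmic Aspects}
With sequential queries, Bshouty \cite{Bsh} recovers $\SIGMA$ efficiently from $(2+o(1))\kappa k$ answers. With parallel queries, the greedy algorithm of \cite[Theorem~1]{GHKL} and the algorithms of \cite{Kar,FL} use $\Theta(k\ln n)$ queries. Hahn-Klimroth and M\"uller \cite{HM} reached $O(k)$ by spatial coupling. The best polynomial-time bound that we know of in the literature is
\begin{equation}\label{eq:old}
(2+\eps)\,\frac{1+\sqrt\theta}{1-\sqrt\theta}\,\kappa k,
\end{equation}
due to Hahn-Klimroth, van der Hofstad, M\"uller and Riddlesden \cite{HHMR}, who ask whether the remaining factor can be removed. Faster decoding is studied in \cite{SJ}, the linear regime in \cite{TCV}, and noisy answers in \cite{LSLM}.

\subsection{Our Contributions}
Define
\begin{equation}\label{eq:mstar}
h=\frac12\ln\frac{\pi ek}{2}
\qquad\text{and}\qquad
\ms=\frac1h\ln\binom nk .
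\end{equation}
Up to $O(1/k)$, the number $h$ is the entropy of $\Bin(k,1/2)$.

\paragraph*{Algorithmic Results}
Our design cuts the signal into short \emph{sections}, very few of which contain more than a single one-entry, and groups the sections into \emph{layers}. The \emph{Successive Layer (SL) Algorithm} passes over the layers twice. The first pass finds the weight of each section, and the second pass locates the ones. Algorithm~\ref{alg} gives an overview; its terms are defined in Sections~\ref{sec:model} and~\ref{sec:alg}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetAlgoVlined
\KwData{the design and the query results}
\KwResult{an estimate of $\SIGMA$}
\ForEach{active layer, in increasing order}{
read the parities of its count checks\;
decode the section weights modulo $2$\;
obtain the section weights from the auxiliary pools\;}
\ForEach{active layer, in increasing order}{
read the parities of its label checks\;
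compute the side information of each section\;
decode the label sums, one bit at a time\;
locate the ones in sections of weight $1$\;
obtain all other ones from the auxiliary pools\;}
\caption{The Successive Layer Algorithm}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every $\theta\in(0,1)$ there is $\delta>0$ such that the following holds for large $n$ and $k=\lfloor n^\theta\rfloor$. One can sample in polynomial time a parallel design with at most
\[
\ms+k^{1-\delta}
\]
pools such that, for each signal $\SIGMA$ of weight $k$, Algorithm~\ref{alg} runs in polynomial time and outputs $\SIGMA$ with probability at least $1-1/n$.
\end{theorem}

Since $\ms\sim2\kappa k$, this saves a factor of order $\ln n$ over Theorem~1 of \cite{GHKL} and removes the factor $(1+\sqrt\theta)/(1-\sqrt\theta)$ from \eqref{eq:old}. It also sharpens Theorem~2 of \cite{GHKL}, which places no limit on the running time.

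\paragraph*{Information-Theoretic Results}
Only the error term in Theorem~\ref{thm:alg} can be improved.

\begin{theorem}\label{thm:conv}
For every $\theta\in(0,1)$ there is $C>0$ such that, for any parallel design with at most $\ms-Ck^{2/3}$ pools, any decoder recovers a uniformly random $\SIGMA$ of weight $k=\lfloor n^\theta\rfloor$ with probability $o(1)$.
\end{theorem}

In these two theorems pools are sets, as in \cite{Dja,FL,HHMR}. In \cite{GHKL} a query is a multiset of $n/2$ entries, and its answer counts ones with multiplicity. In that model even the leading constant $2$ can be lowered.

\begin{theorem}\label{thm:multi}
Suppose that each query is a multiset of exactly $\Gamma=\lfloor n/2\rfloor$ entries. Then $\SIGMA$ can be recovered w.h.p.\ in polynomial time from $(1+o(1))\kappa k$ parallel queries. For every fixed $\eps>0$, any design and decoder with at most $(1-\eps)\kappa k$ such queries succeed with probability $o(1)$.
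\end{theorem}

\subsection{Discussion}
Theorems~\ref{thm:alg} and~\ref{thm:conv} fix all terms of order $k/\ln^jk$ in both thresholds. The first two are
\[
\ms=2\kappa k+2\Big(1-\kappa\ln\frac{\pi e}{2}\Big)\frac{k}{\ln k}+O\Big(\frac{k}{\ln^2k}\Big).
\]
For $\theta\le0.59$ the second term is negative, so that our algorithm uses fewer than $2\kappa k$ queries.

A design that is optimal to first order may waste $o(\ln k)$ nats in each answer. For instance, it may use pools of size $n^{1-o(1)}$. The design of Theorem~\ref{thm:alg} may waste only $k^{-\Omega(1)}$ nats per answer. So almost all of its pools must contain about half of the entries, and their answers must have almost the entropy of independent binomial variables. These are features of the dense random design, for which no efficient decoder with $o(k\ln n)$ queries is known. Our task is to obtain them in a design that can still be decoded.

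Several ingredients are borrowed. Sliding windows, known dummy entries and extra pools that count the ones in a layer come from the spatially coupled designs of \cite{CGHL,HM,HHMR}. The recursion in Lemma~\ref{lem:merge} is a version of the classical one for detecting matrices and adder codes \cite{Lin,CM,CW}. We use Ar{\i}kan's polar source codes \cite{Ari}, whose polynomially small redundancy was established in \cite{GX,HAU}; for polar codes on channels with a fixed number of users see \cite{AT}. What we add is a way of combining these tools that loses almost no entropy, and the estimate in Proposition~\ref{prop:entropy} that proves this.

The results are asymptotic. Our $\delta$ is small, and we make no claim about practical input sizes.

\section{Model and Notation}\label{sec:model}
This section sets up the design for Theorem~\ref{thm:alg}. Entropies are measured in nats, $p=k/n$, and $n$ is large. The letter $c$ stands for a positive constant that may change from line to line. Both $c$ and all implied constants depend only on $\theta$.

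\paragraph*{Parameters}
Let $\alpha\in(0,1/2]$ be the absolute constant of Lemma~\ref{lem:polar} below, and put $\tau=\alpha\theta/8$ and $\beta=\kappa\tau$. Let $T$ and $N$ be the least powers of two with
\[
T\ge k^{\tau},\qquad N\ge k^{(1-\tau)/2+\beta/4}.
\]
Given a slack $\eta\in[0,1]$, define $\mu_0$ and $\lambda_0$ by
\[
\mu_0\ln\frac ep=h-2\eta,\qquad
\mu_0\ln\frac e{\lambda_0}=\frac12\ln T-\eta .
\]
Then set
\begin{gather*}
Q=\lceil\lambda_0/p\rceil,\quad \lambda=Qp,\quad g=\lceil\mu_0/\lambda\rceil,\quad \mu=g\lambda,\\
w=\Big\lceil\frac{k}{(T-1)N\mu}\Big\rceil,\qquad s=\lceil N\lambda\ln^2n\rceil,\\
\ell=\lceil\log_2Q\rceil,\qquad D=\lceil N\lambda^2\ln n\rceil .
\end{gather*}
The slack is fixed in Lemma~\ref{lem:budget}. All estimates before that point are uniform in $\eta$. We use the following relations, which are verified in the appendix.

\begin{lemma}\label{lem:par}
We have $\mu=\Theta(1)$, $\lambda=\Theta(k^{-\beta})$, $N^{-\alpha}=O(\lambda^2)$ and $s/w=\err$. Each of $Q$, $w$ and $N\lambda^2$ lies between $k^c$ and $n$. Moreover,
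\begin{align}
\mu wNT&=k\,(1+\err),\label{eq:p1}\\
\mu\ln(e/\lambda)&=\tfrac12\ln T-\eta+\err,\label{eq:p2}\\
\mu\ln Q&=h-\tfrac12\ln T-\eta+\err,\label{eq:p3}\\
\mu^{-1}\ln w&=\ln Q-\tfrac{\kappa\beta}{2}\ln k+O(1).\label{eq:p4}
\end{align}
\end{lemma}

\paragraph*{Layout}
A \emph{section} consists of $Q$ entries, which carry distinct \emph{labels} in $\FF_2^\ell$. All sections use the same labels. A \emph{layer} consists of $N$ sections, and an \emph{epoch} of $g$ consecutive layers. We line up the epochs $1,\dots,Tw+w-1$, which orders the layers as well. For $b\in[N]$, \emph{chain} $b$ consists of the $b$-th section of every layer.

The epochs $w,\dots,Tw$, together with their layers and sections, are called \emph{active}. They offer at least $(T-1)wgNQ\ge n$ places. We put the $n$ entries of the signal, in uniformly random order, into the first $n$ of these places. Every other place in every epoch holds a \emph{dummy} entry, whose value is an independent $\mathrm{Bernoulli}(p)$ variable drawn along with the design. Dummies are left out of the actual queries, and the decoder adds their contribution to the answers. We write $\SIGMA$ also for the extended signal, which has $O(n)$ entries.

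Until the proof of Theorem~\ref{thm:alg} we assume that \emph{all} entries are independent $\mathrm{Bernoulli}(p)$ variables. Then a section has expected weight $\lambda$, and a chain has expected weight $\mu$ in each epoch. Let $\cR$ be the event that, in every active layer, the sections of weight at least $2$ have total weight at most $D$.

\begin{lemma}\label{lem:R}
We have $\pr(\cR)=1-n^{-\omega(1)}$.
\end{lemma}
The short proof is in the appendix.

\section{SL-Algorithm}\label{sec:alg}
\paragraph*{Outline}
We start from $NTw$ \emph{main pools}. Each is a random half of one chain within a window of about $w$ epochs, and its weight is worth about $\frac12\ln(\pi e\mu w/2)$ nats. The main pools are not queried themselves. A Hadamard matrix merges $B$ disjoint pools into $B$ larger ones, whose answers leave room for $\frac12\log_2B$ additional parity checks per pool. We merge twice, first with $B=N$ and then with $B=T$. By \eqref{eq:p1}, each final query is then worth
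\[
\tfrac12\ln(\pi e\mu w/2)+\tfrac12\ln N+\tfrac12\ln T=h+\err .
\]

It remains to use all three parts without loss. The parities of the second merge are spent on the weights of the sections. Once these and all earlier layers are known, the main pools give an explicit posterior distribution for the position of a one within its section. This posterior does not determine the position. The parities of the first merge supply the missing information, by means of a polar code across the $N$ independent chains.

\paragraph*{Formal Analysis}
We begin with the merge. For a power of two $B$ let $K_B=\frac B2\log_2B$.

\begin{lemma}\label{lem:merge}
Let $K\le K_B$. Let $S_1,\dots,S_B$ (the \emph{inputs}) and $S_1',\dots,S_K'$ (the \emph{checks}) be sets of entries. Suppose that each of them is contained in a set called its \emph{carrier}, and that the $B+K$ carriers are pairwise disjoint. Then one can construct $B$ pools inside the union of the carriers such that, given the weights of these pools and of the carriers,
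\begin{enumerate}
\item[(i)] $\SIGMA(S_j')\bmod2$ can be computed from the integers $\SIGMA(S_1'),\dots,\SIGMA(S_{j-1}')$, for each $j\le K$;
\item[(ii)] $\SIGMA(S_1),\dots,\SIGMA(S_B)$ can be computed from the integers $\SIGMA(S_1'),\dots,\SIGMA(S_K')$.
\end{enumerate}
The construction and the computations take polynomial time.
\end{lemma}
\begin{proof}
Let $M_1=(1)$ and $M_{2B}=\left(\begin{smallmatrix}M_B&M_B\\M_B&-M_B\end{smallmatrix}\right)$. We claim that there are $v_1,\dots,v_{K_B}\in\{0,\pm1\}^B$ such that, for all integer vectors $a$ and $f$, the parity of $f_j$ can be computed from $f_1,\dots,f_{j-1}$ and
\[
z=M_Ba+\sum_if_iv_i .
\]
For $B=1$ there is nothing to show. For $2B$, list first the vectors $(v_i,0)$, then the vectors $(0,v_i)$, and then $(v,0)$ for each column $v$ of $M_B$. These are $2K_B+B=K_{2B}$ vectors. Write $a=(a',a'')$ and $f=(f',f'',f''')$ accordingly. The two halves of $z$ are
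\begin{align*}
&M_B(a'+a''+f''')+\textstyle\sum_if_i'v_i,\\
&M_B(a'-a'')+\textstyle\sum_if_i''v_i .
\end{align*}
Induction handles the coordinates of $f'$ and $f''$. When these are known, inverting $M_B$ gives $a'+a''+f'''$ and $a'-a''$, whose sum is $f'''$ modulo $2$. This proves the claim.

Assign the $b$-th column of $M_B$ to $S_b$, and $v_j$ to $S_j'$. If a set $S$ with carrier $V$ is assigned the vector $v$, put $S$ into the pools $i$ with $v(i)=1$, and put $V\setminus S$ into the pools with $v(i)=-1$. As the carriers are disjoint, no entry enters a pool twice. The contribution of $V$ to the weight of pool $i$ is
\[
\SIGMA(S)\,v(i)+\SIGMA(V)\,\mathbf 1\{v(i)=-1\}.
\]
The second term is known. Removing it for every carrier leaves $z$ with $a_b=\SIGMA(S_b)$, $f_j=\SIGMA(S_j')$ for $j\le K$, and $f_j=0$ otherwise. Now (i) is the claim, and (ii) holds because $M_B$ is invertible.
\end{proof}

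Part (i) needs the exact weights of the earlier checks, not only their parities. This dictates how we place the checks later on.

\paragraph*{Main Pools and Side Information}
For $r\in[Tw]$, \emph{window} $r$ consists of the epochs $r,\dots,r+w-1$. Its first $s+1$ epochs are reserved for checks. Let $V_{r,b}$ be the part of chain $b$ in the remaining $w'=w-s-1$ epochs. Draw independent uniform signs $\xi_{r,x}\in\{\pm1\}$ for all windows $r$ and entries $x$, and define the main pools
\[
S_{r,b}=\{x\in V_{r,b}:\xi_{r,x}=1\}.
\]

Consider the section $A$ of chain $b$ in the $u$-th layer of an active epoch $t$. Its \emph{label sum} $X\in\FF_2^\ell$ is the sum of the labels of its one-entries. For $0\le d<w'$ let $r_d=t+d-w+1$ be the window that ends with epoch $t+d$. Let $A_d\subseteq V_{r_d,b}$ consist of $A$ and all later sections of chain $b$ up to the end of that window. Put
\[
J_d=\SIGMA(A_d),\qquad Y_d=\sum_{x\in A_d}\SIGMA_x\,\xi_{r_d,x}.
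\]
The \emph{side information} $W$ of $A$ consists of $\SIGMA(A)$ and, if $\SIGMA(A)=1$, also of all $J_d$, $Y_d$ and $(\xi_{r_d,x})_{x\in A}$. The law of $(X,W)$ depends only on $u$, and we write $(X_u,W_u)$ for a pair with this law. The $N$ pairs of one layer are independent, because they belong to different chains.

The next proposition is the core of the proof. Each chain has one main pool per epoch, and the proposition says that the side information captures the entire entropy of that pool.

\begin{proposition}\label{prop:entropy}
We have
\[
\sum_{u=1}^gH(X_u\mid W_u)\le\mu\ln Q-\frac12\ln\frac{\pi e\mu w}{2}+\err .
\]
\end{proposition}

We first compute the posterior. Let $\phi(j)$ be the entropy of $\Bin(j,1/2)$, and let $\psi(j)=\phi(j)-\phi(j-1)$. If $Y$ is a sum of $j$ independent uniform signs and $\xi$ is one of them, then $\pr(\xi=a\mid Y)=(1+aY/j)/2$. Therefore
\begin{equation}\label{eq:lr}
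\pr(Y=y\mid\xi=a)=\pr(Y=y)\,(1+ay/j)
\end{equation}
for $a=\pm1$, and
\begin{equation}\label{eq:mom}
\begin{aligned}
\Erw\ln(1+\xi Y/j)&=I(\xi;Y)=\psi(j),\\
\Erw(1+\xi Y/j)&=1+1/j .
\end{aligned}
\end{equation}
By the data processing inequality, $\psi$ is non-increasing.

Write $\Erw_1$ for the expectation given $\SIGMA(A)=1$. Under this condition, the position $x^*$ of the one is uniform in $A$ and independent of $(J_d)_d$ and of the signs. Different values of $d$ use independent signs. So \eqref{eq:lr} shows that $\pr(x^*=x\mid W)$ is proportional to
\begin{equation}\label{eq:L}
L(x)=\prod_{d=0}^{w'-1}\Big(1+\xi_{r_d,x}\frac{Y_d}{J_d}\Big).
\end{equation}
Information is wasted when $L(x^*)$ exceeds $Q$, since a position has only $\ln Q$ nats of entropy. We chose $w$ polynomially smaller than $N$ to make this rare. The following bound is proved in the appendix.

\begin{lemma}\label{lem:over}
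Uniformly in $u$, we have
\[
\Erw_1\ln\big(1+L(x^*)/Q\big)=\err .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
If $\SIGMA(A)=0$, then $X=0$. Since $\pr(\SIGMA(A)\ge2)\le\lambda^2$, sections of weight at least $2$ contribute at most $g\lambda^2\ell=\err$ to the sum.

Suppose that $\SIGMA(A)=1$, so that $X$ is the label of $x^*$. Given the signal, the signs of an entry $x\in A\setminus\{x^*\}$ are independent of all $Y_d$ and of the signs of $x^*$. Conditionally on these variables, $L(x)$ thus has mean $1$. By Jensen's inequality, \eqref{eq:mom} and Lemma~\ref{lem:over}, the conditional entropy in this case is
\begin{align}
\Erw_1\ln\frac{\sum_{x\in A}L(x)}{L(x^*)}
&\le\Erw_1\ln\frac{Q+L(x^*)}{L(x^*)}\notag\\
&=\ln Q-\sum_d\Erw_1\psi(J_d)+\err .\label{eq:single}
\end{align}

Let $R_j\sim\Bin(jQ,p)$ be the total weight of the first $j$ members of a sequence of independent sections. The set $A_d$ consists of $j=dg+g-u+1$ sections, and given $\SIGMA(A)=1$ its weight is distributed as $1+R_{j-1}$. As $u$ and $d$ vary, $j$ takes every value in $[gw']$ exactly once. Since $\psi$ is non-increasing,
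\[
\phi(R_j)-\phi(R_{j-1})\le(R_j-R_{j-1})\,\psi(1+R_{j-1}).
\]
The two factors on the right are independent, and the first has mean $\lambda$. Taking expectations and summing over $j$ gives
\begin{equation}\label{eq:tele}
\lambda\sum_{u}\sum_d\Erw_1\psi(J_d)\ge\Erw\,\phi(R_{gw'}).
\end{equation}

The variable $R_{gw'}$ has mean $\mu w'=\mu w(1-\err)$. By Chebyshev's inequality it exceeds $\mu w'-w^{2/3}$ with probability $1-O(w^{-1/3})$. We have $\phi\ge0$ and the standard expansion $\phi(j)=\frac12\ln(\pi ej/2)+O(1/j)$, see \cite{JS}. Hence
\begin{equation}\label{eq:phi}
\Erw\,\phi(R_{gw'})\ge\tfrac12\ln(\pi e\mu w/2)-\err .
\end{equation}
Finally, multiply \eqref{eq:single} by $\pr(\SIGMA(A)=1)$, which lies in $[\lambda(1-\lambda),\lambda]$, and sum over $u$. The assertion follows from \eqref{eq:tele}, \eqref{eq:phi}, $g\lambda=\mu$ and $\lambda\ln w=\err$.
\end{proof}

\paragraph*{Parity Checks}
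A \emph{source} is a pair $(X,W)$ of random variables with finite range, where $X\in\FF_2$. Take $N$ independent copies of it. Let $U\in\FF_2^N$ be the row vector of their bits multiplied by Ar{\i}kan's invertible matrix $G_N$ \cite{Ari}. Let $\hat U_i$ be the more likely value of $U_i$ given $U_1,\dots,U_{i-1}$ and all $N$ copies of $W$, with ties resolved to $0$. By \cite[Section~III]{Ari}, $\hat U_i$ is computed from $U_1,\dots,U_{i-1}$ and the $N$ individual posteriors by a recursion of depth $\log_2N$.

The next lemma is known in substance \cite{GX,HAU}. Our sources change with $n$, so we need constants that do not depend on the source, and we include a proof in the appendix.

\begin{lemma}\label{lem:polar}
There are absolute constants $\alpha\in(0,1/2]$ and $N_0$ such that, for every power of two $N\ge N_0$ and every source, all but at most
\begin{equation}\label{eq:polar}
N\,H(X\mid W)/\ln2+N^{1-\alpha}
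\end{equation}
indices $i$ satisfy $\pr(\hat U_i\ne U_i)\le\exp(-\alpha\ln^2N)$.
\end{lemma}

We use $1+g\ell$ sources. The \emph{count source} is the weight of a section modulo $2$, without side information. For $u\in[g]$ and $j\in[\ell]$, the \emph{label source} $(u,j)$ is the $j$-th bit of $X_u$. Its side information consists of $W_u$ and the first $j-1$ bits of $X_u$.

For each source, the design simulates the above experiment with $N$ copies $n^5$ times, using fresh randomness. It records the set of those $i$ for which $\hat U_i\ne U_i$ occurs at least once. Call these sets $F_0$ and $F_{u,j}$.

Now take the $u$-th layer of an active epoch. For $i\in[N]$ let $E_i$ be the union of its sections $b$ with $(G_N)_{b,i}=1$. The \emph{count checks} of the layer are the sets $E_i$ with $i\in F_0$. Its \emph{label checks} are the sets
\[
\{x\in E_i:\text{bit $j$ of the label of $x$ is }1\}
\]
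with $j\in[\ell]$ and $i\in F_{u,j}$. In both cases the weight of the check modulo $2$ is the bit $U_i$ of the corresponding source in this layer. The carrier of a check is its layer.

\begin{lemma}\label{lem:budget}
Let $\eta=k^{-2\delta}$ with $\delta=\delta(\theta)>0$ small enough. With probability $1-n^{-\omega(1)}$,
\begin{enumerate}
\item[(a)] every epoch has at most $\frac N2\log_2T$ count checks;
\item[(b)] every epoch has at most $K_N$ label checks;
\item[(c)] every layer has at most $s$ label checks.
\end{enumerate}
\end{lemma}
\begin{proof}
There are polynomially many sources, indices and trials. So with probability $1-n^{-\omega(1)}$ no index of error probability at most $\exp(-\alpha\ln^2N)$ is recorded, and \eqref{eq:polar} bounds the size of each recorded set. Assume this, and note that $g\ell N^{-\alpha}=O(\lambda\ell)=\err$.

A section has odd weight with probability at most $\lambda\le1/2$, so the count source has entropy at most $\lambda\ln(e/\lambda)$. By \eqref{eq:p2},
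\[
\frac{\ln2}{N}\,g|F_0|\le\frac12\ln T-\eta+\err .
\]
By the chain rule, the conditional entropies of the sources $(u,1),\dots,(u,\ell)$ add up to $H(X_u\mid W_u)$. So Proposition~\ref{prop:entropy}, \eqref{eq:p3} and \eqref{eq:p1} give
\begin{align*}
&\frac{\ln2}{N}\sum_{u,j}|F_{u,j}|\\
&\qquad\le h-\frac12\ln T-\frac12\ln\frac{\pi e\mu w}2-\eta+\err\\
&\qquad=\frac12\ln N-\eta+\err .
\end{align*}
The error terms are uniform in $\eta$. We take $2\delta$ smaller than each of the finitely many exponents $c$ in this section, and (a) and (b) follow. Since $H(X_u\mid W_u)\le\lambda\ell\ln2$, a layer has at most $N\lambda\ell+\ell N^{1-\alpha}=O(N\lambda\ln n)$ label checks. This gives (c).
\end{proof}

\paragraph*{The Queries}
If (a), (b) or (c) fails, we output the empty design. Otherwise we proceed in three steps. In every application of Lemma~\ref{lem:merge}, the checks are sorted by layer.

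\emph{Inner merge.} Number the label checks of each active epoch $t$ consecutively from $1$, layer by layer. Send check number $i$ to window $t-1-(i\bmod s)$, which exists because $s<w\le t\le Tw$. Window $r$ receives checks only from the epochs $r+1,\dots,r+s$. It receives at most one check with each number, hence at most $K_N$ in total by (b). By (c), no two of them come from the same layer. So Lemma~\ref{lem:merge} applies with $B=N$ to these checks and the inputs $S_{r,b}$ with carriers $V_{r,b}$. It yields pools $P_{r,1},\dots,P_{r,N}$ inside the epochs $r+1,\dots,r+w-1$.

\emph{Outer merge.} For $i\in[w]$ let $I_i=\{i,i+w,\dots,i+(T-1)w\}$. List the count checks of the active epochs in $I_i$ layer by layer. By (a) there are at most $NK_T$ of them. Deal them cyclically to $N$ groups $(i,1),\dots,(i,N)$. Each group receives at most $K_T$ checks, and at most one from each layer because $|F_0|\le N$. Apply Lemma~\ref{lem:merge} with $B=T$ to the checks of group $(i,b)$ and the inputs $P_{r,b}$, $r\in I_i$. The carrier of $P_{r,b}$ is the union of the epochs $r+1,\dots,r+w-1$. These carriers are disjoint from each other and from the epochs in $I_i$. We query the resulting $wNT$ pools.

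\emph{Auxiliary pools.} For every active layer we query the layer itself. We also query the rows of two matrices from Lemma~\ref{lem:bch} in the appendix, both with sparsity $D$. The columns of the first matrix are the $N$ sections of the layer, so that its rows are unions of sections. The columns of the second are the $NQ$ entries of the layer.

Let $\mathcal U$ be the event that $\hat U_i=U_i$ for every active layer, each of its $1+\ell$ sources, and every index $i$ outside the recorded set of that source. Here $\hat U_i$ is formed from the true earlier bits and the true side information.

\begin{proposition}\label{prop:correct}
If (a)--(c), $\cR$ and $\mathcal U$ hold, then Algorithm~\ref{alg} outputs $\SIGMA$.
\end{proposition}
\begin{proof}
Active layers are queried and the other layers consist of dummies. So the weights of all layers are known, and with them the weights of all carriers of the outer merge.

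\emph{First pass.} Consider an active layer, and assume that the section weights of all earlier layers are known. Count checks are unions of sections, so the exact weights of all count checks of earlier layers are known. Lemma~\ref{lem:merge}(i) now gives the parities of the count checks of the present layer, which are the bits $U_i$ with $i\in F_0$. We fill in the other bits in increasing order by setting $U_i=\hat U_i$, which is correct on $\mathcal U$. Inverting $G_N$ gives the section weights modulo $2$. The vector of section weights minus this $0/1$ vector is non-negative, and on $\cR$ it has at most $D$ non-zero coordinates. So the first auxiliary matrix recovers it.

After this pass the weights of all sections are known. Lemma~\ref{lem:merge}(ii) gives the weights of all pools $P_{r,b}$. The carriers of the inner merge are unions of sections, so their weights are known too.

\emph{Second pass.} Consider an active layer in epoch $t$, and assume that all entries of earlier layers are known. Lemma~\ref{lem:merge}(i), now for the inner merge, gives the parities of its label checks.

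The side information of the layer refers to windows $r_d\le t-s-1$. All checks of such a window lie in epochs up to $r_d+s<t$, so their weights are known. Lemma~\ref{lem:merge}(ii) thus gives $\SIGMA(S_{r_d,b})$ for each $b$, and with it
\[
2\SIGMA(S_{r_d,b})-\SIGMA(V_{r_d,b})=\sum_{x\in V_{r_d,b}}\SIGMA_x\,\xi_{r_d,x}.
\]
Subtracting the terms from earlier layers leaves $Y_d$. The numbers $J_d$ are known from the first pass. Hence we have the side information of all $N$ sections.

For $j=1,\dots,\ell$ in turn, we decode the $j$-th bits of the $N$ label sums in the same way as the parities in the first pass. On $\mathcal U$ the result is correct. In a section of weight $1$, the label sum identifies the one-entry. On $\cR$ at most $D$ further ones remain in the layer. We subtract the identified ones from the answers for the second auxiliary matrix and recover the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
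\emph{Number of queries.} There are at most $Twg$ active layers, each with $O(D\ln n)$ auxiliary pools. By \eqref{eq:p1} these are $O(k\lambda\ln^2n)=O(k^{1-c})$ pools in total. By \eqref{eq:p1} and $\mu\ge\mu_0$, the number of the other pools is
\[
wNT\le(1+\err)\,\frac{k\ln(e/p)}{h-2\eta}.
\]
Stirling's formula gives $\ln\binom nk=k\ln(e/p)+O(k^2/n+\ln k)$. So the total is at most $\ms+O(k^{1-2\delta})\le\ms+k^{1-\delta}$.

\emph{Error probability.} Fix an active layer, one of its sources and an index $i$, and let $q=\pr(\hat U_i\ne U_i)$. The event $\hat U_i\ne U_i$ depends only on the signal and the signs, so it is independent of the simulations. The probability that it occurs while $i$ is not recorded is $q(1-q)^{n^5}\le n^{-5}$. There are $O(n(1+\ell)/Q)=O(n)$ such triples, so $\pr(\mathcal U)=1-O(n^{-4})$. By Lemmas~\ref{lem:R} and~\ref{lem:budget} and Proposition~\ref{prop:correct}, the algorithm fails with probability $O(n^{-4})$ when the entries are independent.

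Since $k$ is a mode of $\Bin(n,p)$, the $n$ genuine entries have weight exactly $k$ with probability at least $1/(n+1)$. Conditioning on this event, we see that the failure probability for a uniform signal of weight $k$ is $O(n^{-3})$. The initial permutation turns each fixed signal of weight $k$ into a uniform one.

\emph{Running time.} A sample of a source involves one chain over at most $w$ epochs. So the simulations, and with them the design, take polynomial time. The decoder needs the posteriors of the sources. The count bit equals $1$ with probability $(1-(1-2p)^Q)/2$. For a section of weight $1$, the posterior of the label sum is given by \eqref{eq:L}. For weight $a\ge2$, it is the law of the sum of a uniform $a$-subset of the labels. This is found by dynamic programming over the number of labels scanned, the number chosen, and their sum. Since $2^\ell<2Q$, we can condition on earlier bits by direct summation. Each posterior is thus a ratio of integers of polynomial length. Each of the $\log_2N$ levels of Ar{\i}kan's recursion at most doubles these lengths, up to an additive constant. So exact arithmetic takes polynomial time. If a step meets inconsistent data, the decoder stops.
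\end{proof}

\section{Information-Theoretic Converse}
The proof of Theorem~\ref{thm:conv} refines the classical idea of counting the likely answer vectors \cite{ER,Dja}. Each answer has variance at most $k/4$, and a ball of radius $\sqrt{km/4}$ in $\mathbb R^m$ has volume at most $e^{mh}$. However, the pools may overlap heavily, and then the distance of the answer vector from its mean is not concentrated. We therefore first remove the few directions of large variance.

Fix a deterministic design with $m=\Theta(k)$ pools. Let $a_x\in\{0,1\}^m$ indicate the pools that contain $x$, so that the answer vector is $y=\sum_x\SIGMA_xa_x$. Let $\bar a$ and $\Sigma$ be the mean and the covariance matrix of $a_x$ for uniform $x\in[n]$. Then $\tr\Sigma\le m/4$. Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $k^{1/3}$, so that $\dim E=O(k^{2/3})$. Let $\Pi$ be the orthogonal projection onto $E^\perp$.

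\begin{lemma}\label{lem:conc}
For uniform $\SIGMA$ of weight $k$, with probability $1-O(\ln^{-2}k)$,
\begin{equation}\label{eq:ball}
\|\Pi(y-k\bar a)\|^2\le km/4+k^{5/3}\ln k .
\end{equation}
\end{lemma}
\begin{proof}
Put $b_x=\Pi(a_x-\bar a)$. These vectors have mean zero, and $\|b_x\|^2\le m$. Their covariance matrix $\Sigma_0$ has trace at most $m/4$ and eigenvalues at most $k^{1/3}$. Let $x_1,x_2,\dots$ be independent and uniform in $[n]$, and let $z'=\sum_{i\le k}b_{x_i}$. Then $\Erw\|z'\|^2\le km/4$. The terms $\|b_{x_i}\|^2$ and $\langle b_{x_i},b_{x_j}\rangle$ with $i<j$ are pairwise uncorrelated, so
\[
\Var\|z'\|^2\le km^2+2k^2\tr(\Sigma_0^2)=O(k^{10/3}).
\]

We pass to sampling without replacement as in \cite{Hoe}. Let $S$ consist of the first $k$ distinct values among $x_1,x_2,\dots$. It is a uniform $k$-set, and we take it as the support of $\SIGMA$. Given $S$, each of $x_1,\dots,x_k$ is uniform in $S$ by symmetry. Hence
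\[
\Erw[z'\mid S]=\sum_{x\in S}b_x=\Pi(y-k\bar a)=:z .
\]
The function $f(v)=\max\{0,\|v\|^2-km/4\}^2$ is convex, so
\[
\Erw f(z)\le\Erw f(z')\le\Var\|z'\|^2=O(k^{10/3}).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
At most $\exp(mh+O(k^{2/3}\ln k))$ vectors $y\in\{0,\dots,k\}^m$ satisfy \eqref{eq:ball}.
\end{lemma}
\begin{proof}
The open unit cubes centered at these vectors are disjoint. They lie in a translate of the product of two balls. One is a ball in $E$ of radius $(k+1)\sqrt m$, and has volume at most $\exp(O(k^{2/3}\ln k))$. The other is a ball in $E^\perp$ of radius
\begin{align*}
\rho&=\big(km/4+k^{5/3}\ln k\big)^{1/2}+\sqrt m/2\\
&=\sqrt{km/4}\,\big(1+O(k^{-1/3}\ln k)\big).
\end{align*}
Its dimension is $d=m(1-O(k^{-1/3}))$. So its volume is at most
\[
(2\pi e\rho^2/d)^{d/2}\le\exp\big(mh+O(k^{2/3}\ln k)\big).\qedhere
\]
\end{proof}

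\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By averaging we may assume that design and decoder are deterministic. By adding pools we may assume that $m=\lfloor\ms-Ck^{2/3}\rfloor$, so that $m\sim2\kappa k$. For each answer vector, the decoder is correct on at most one signal. Since $\binom nk=e^{\ms h}$, Lemmas~\ref{lem:conc} and~\ref{lem:count} bound the success probability by
\[
O(\ln^{-2}k)+\exp\big(-Chk^{2/3}+O(k^{2/3}\ln k)\big).
\]
The implied constants do not depend on $C$, and $h\ge\frac12\ln k$. So the bound is $o(1)$ if $C$ is large enough.
\end{proof}

\section{Queries with Repeated Entries}
It is known that repeating entries can save queries \cite{EM}, and that a single query of exponential size suffices \cite{HHMR}. Theorem~\ref{thm:multi} concerns the size $\Gamma=\lfloor n/2\rfloor$ used in \cite{GHKL}. We spend this size on few entries with large multiplicities, and decode from power sums as for BCH codes \cite{MS}. The notation of this section is independent of Section~\ref{sec:model}.

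\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $L=\lceil\ln^3n\rceil$. Split the entries into $\lceil k/L\rceil$ groups of size at most $M=\lceil nL/k\rceil$. By the Chernoff bound for the hypergeometric distribution, w.h.p.\ every group contains at most $D=\lceil L+L^{3/4}\rceil$ ones. Assume this. Let $q$ be the least prime above $\exp(\sqrt{\ln n})$, so that $q>D$, and let $r=\lceil\log_q(M+1)\rceil$. The field $\FF_{q^r}$ has polynomial size. Give the entries of a group distinct non-zero elements $\omega_x\in\FF_{q^r}$.

Consider the power sums $\sum_x\SIGMA_x\omega_x^j$ of one group, for $j\in[D]$. Since $q>D$, Newton's identities turn them into the polynomial $\prod_{x:\SIGMA_x=1}(1-\omega_xz)$, whose roots identify the ones of the group. The power sums have $Dr$ coordinates over $\FF_q$. Each coordinate is the residue of an integer $\sum_x\SIGMA_xf_x<Dq$, with known coefficients $f_x\in\{0,\dots,q-1\}$.

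One query can return
\[
a=\lfloor\ln(\Gamma/M)/\ln(Dq)\rfloor
\]
of these integers as the digits of its answer in base $Dq$. To this end, the multiplicity of $x$ is the number whose digits are the $a$ coefficients of $x$. It is below $(Dq)^a\le\Gamma/M$, so the query has size at most $\Gamma$. We fill it up with copies of the first entry of the signal, whose value is revealed by one further query consisting of $\Gamma$ such copies. Since $r\sim\ln(n/k)/\ln q$ and $a\sim\ln k/\ln q$, the number of queries is
\[
1+\lceil k/L\rceil\,\lceil Dr/a\rceil=(1+o(1))\kappa k .
\]

For the lower bound, note that each answer has mean $\Gamma k/n\le k/2$. By Markov's inequality, the $m$ answers add up to at most $mk\lceil\ln k\rceil$ w.h.p. The number of non-negative integer vectors with this property is
\[
\binom{m+mk\lceil\ln k\rceil}{m}\le\exp\big((1+o(1))\,m\ln k\big).
\]
For $m\le(1-\eps)\kappa k$ this is $o\big(\binom nk\big)$. As before, each answer vector is decoded correctly for at most one signal.
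\end{proof}

\section{Conclusions and Open Problems}
For $k=n^\theta$, the number of parallel pools needed to recover $\SIGMA$ is $2\ln\binom nk/\ln(\pi ek/2)+O(k^{1-\delta})$, whether or not design and decoder have to be efficient. With multisets of $n/2$ entries, half as many queries are asymptotically necessary and sufficient.

The true size of the error term remains open. We do not know whether $\ms+k^{1/2+o(1)}$ pools can be decoded efficiently, nor whether the exponent $2/3$ in Theorem~\ref{thm:conv} can be lowered to $1/2+o(1)$. For multisets we have determined only the leading term. Finally, our decoders rely on structured designs. It is still unknown whether the unstructured random design of \cite{GHKL} can be decoded in polynomial time from $o(k\ln n)$ queries.

\appendix
We first treat the two tools from coding theory, and then give the estimates postponed from Sections~\ref{sec:model} and~\ref{sec:alg}.

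\begin{lemma}\label{lem:bch}
For $1\le D\le M$ one can construct in polynomial time a $0/1$ matrix $\Phi$ with $M$ columns and at most $D\lceil\log_2(M+1)\rceil$ rows such that every $v\in\mathbb N_0^M$ with at most $D$ non-zero coordinates can be computed from $\Phi v$ in polynomial time.
\end{lemma}
\begin{proof}
Take the parity-check matrix of a shortened binary BCH code that corrects $D$ errors \cite[Ch.~9]{MS}. Syndrome decoding recovers $v_0=v\bmod2$ from $\Phi v\bmod2$. The vector $(v-v_0)/2$ again has at most $D$ non-zero coordinates, and its image under $\Phi$ is known. Repeating this step gives all binary digits of $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
Let $N=2^\nu$. The Bhattacharyya parameter of a source is $Z=\Erw\chi\in[0,1]$, where
\[
\chi=2\sqrt{\pr(X=0\mid W)\,\pr(X=1\mid W)} .
\]
It bounds the error probability of the more likely value of $X$. Two independent copies give two new sources: $X_1+X_2$ with side information $(W_1,W_2)$, and $X_2$ with side information $(W_1,W_2,X_1+X_2)$. Let $Z^-$ and $Z^+$ be their parameters. By \cite[Propositions~1 and~2]{Ari},
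\[
Z^+=Z^2,\quad Z^-\le2Z-Z^2,\quad Z^2\le H(X\mid W)/\ln2 .
\]
Biases multiply when independent bits are added, so $Z^-=\Erw(\chi_1^2+\chi_2^2-\chi_1^2\chi_2^2)^{1/2}$. The integrand is convex in each variable. Applying Jensen's inequality twice gives $Z^-\ge Z\sqrt{2-Z^2}$.

Apply one of the two operations $\nu$ times, each time chosen by a fair coin, and let $Z_0,\dots,Z_\nu$ be the parameters. By the recursive definition of $G_N$, the final source is $U_i$ given $U_1,\dots,U_{i-1}$ and all copies of $W$, for a uniform index $i$. The chain rule therefore gives $\Erw Z_\nu^2\le H(X\mid W)/\ln2$.

Let $f(z)=z(1-z^2)$. The above bounds imply $f(Z^+)=a(Z)f(Z)$ and $f(Z^-)\le b(Z)f(Z)$, where
\[
a(z)=z(1+z^2),\qquad b(z)=(2-z)(1-z^2).
\]
Since $a(z)+b(z)=2-2z^2(1-z)$, the continuous function $(\sqrt a+\sqrt b)/2$ is below $1$ on $(0,1)$. At both endpoints it equals $1/\sqrt2$. So its maximum $\rho$ on $[0,1]$ is below $1$, and $\Erw\sqrt{f(Z_j)}\le\rho^j$.

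Put $\zeta=\rho^{\nu/2}$. By Markov's inequality, with probability at least $1-\nu\rho^{\nu/4}$ we have $f(Z_j)\le\zeta$ for all $j\in[\nu/2,\nu]$. Each such $Z_j$ is then \emph{low}, meaning $Z_j\le2\zeta$, or \emph{high}, meaning $Z_j^2\ge1-2\zeta$. Since $Z_j^2\le Z_{j+1}\le2Z_j$, for large $\nu$ they are all low or all high. The probability that $Z_\nu$ is high is at most
\[
\Erw Z_\nu^2/(1-2\zeta)\le H(X\mid W)/\ln2+4\zeta .
\]
With probability $1-e^{-\Omega(\nu)}$, at least $\nu/8$ of the last $\lfloor\nu/2\rfloor$ steps are squarings. In the low case each squaring multiplies the parameter by at most $2\zeta$, and each other step by at most $2$. Then
\[
Z_\nu\le2^\nu(2\zeta)^{\nu/8}=e^{-\Omega(\nu^2)} .
\]
So this bound holds for all but a fraction $H(X\mid W)/\ln2+e^{-\Omega(\nu)}$ of the indices. All constants are absolute, and the lemma follows for small $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:par}]
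We have $\ln(e/p)=\kappa\ln k+O(1)$ and $h=\frac12\ln k+O(1)$. Thus $1/\mu_0=2\kappa+O(1/\ln k)$, and so $\lambda_0=\Theta(k^{-\beta})$ and $Q=\Theta(k^{\kappa(1-\tau)})$. Rounding gives
\[
\lambda=\lambda_0(1+O(1/Q)),\qquad 0\le\mu-\mu_0<\lambda .
\]
Hence the two equations that define $\mu_0$ and $\lambda_0$ hold for $\mu$ and $\lambda$ up to $\err$. The second of them is \eqref{eq:p2}. Their difference is \eqref{eq:p3}, because $Q=\lambda/p$.

Next, $\tau,\beta\le\alpha/8\le1/16$ and $w=\Theta(k^{(1-\tau)/2-\beta/4})$. The definition of $w$ gives $\mu wNT=k(1+O(1/T+1/w))$, which is \eqref{eq:p1}. Multiplying $\ln w$ by $1/\mu=2\kappa+O(1/\ln k)$ gives \eqref{eq:p4}. Also $s/w=O(k^{-\beta/2}\ln^2n)$. Finally, $N\ge k^{1/4}$ implies $N^{-\alpha}\le k^{-2\beta}=O(\lambda^2)$ and $N\lambda^2=\Omega(k^{1/8})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
A section has weight at least $j$ with probability at most $\lambda^j/j!$. So it has weight above $\ln n$ with probability at most $\lambda^{\ln n}=n^{-\omega(1)}$. The number of sections of weight at least $2$ in a layer is dominated by $\Bin(N,\lambda^2/2)$. By the Chernoff bound it exceeds $N\lambda^2$ with probability at most $\exp(-N\lambda^2/6)=n^{-\omega(1)}$. A union bound over sections and layers finishes the proof.
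\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:over}]
All probabilities are conditional on $\SIGMA(A)=1$. Let $\Lambda=\sum_{d<w'}1/J_d$. Given the signal, the factors of $L(x^*)$ are independent, and by \eqref{eq:mom} their product has mean $\prod_d(1+1/J_d)\le e^\Lambda$. By Jensen's inequality it suffices to show that
\[
\Erw_1\ln(1+e^\Lambda/Q)=\err .
\]

The set $A_d$ contains $A$ and $d$ complete later epochs of its chain. So $J_d\ge1+B_d$, where $B_d\sim\Bin(dgQ,p)$ has mean $\mu d$. Let $\gamma=\gamma(\theta)\in(0,1/2)$ be a small constant. Let $\mathcal B$ be the event that $J_d<(1-\gamma)\mu d$ for some $d\ge\gamma\ln k$. The Chernoff bound gives
\[
\pr(\mathcal B)\le\sum_{d\ge\gamma\ln k}e^{-\gamma^2\mu d/2}=\err .
\]
Outside $\mathcal B$, by \eqref{eq:p4} and for small enough $\gamma$,
\[
\Lambda\le\gamma\ln k+1+\frac{1+\ln w}{(1-\gamma)\mu}\le\ln Q-\frac{\kappa\beta}{4}\ln k .
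\]
There we have $\ln(1+e^\Lambda/Q)\le k^{-\kappa\beta/4}$.

On $\mathcal B$ we use $\ln(1+e^\Lambda/Q)\le1+\Lambda$. For $d\ge1$,
\[
\Erw_1J_d^{-2}\le\Erw\frac{2}{(B_d+1)(B_d+2)}\le\frac{2}{(\mu d)^2}.
\]
By Minkowski's inequality,
\[
(\Erw_1\Lambda^2)^{1/2}\le1+\sum_{d=1}^{w}\frac{\sqrt2}{\mu d}=O(\ln k).
\]
The Cauchy--Schwarz inequality now bounds the contribution of $\mathcal B$ by $O(\pr(\mathcal B)^{1/2}\ln k)=\err$.
\end{proof}

\end{document}
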